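# Hidden Health Counters: Tight Bounds on the Price of a Binary Failure Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety critics let an agent learn from a binary failure signal, with no per-step cost function. We ask how many extra failures this weaker feedback causes when damage accumulates in a hidden health counter. We assume that each step deals a fixed but unknown damage and that some policy never fails.

Suppose damage is an integer at most $W$ and failure is reported within $D$ steps, and fix $K=WD$. With $S$ states, $A$ actions and known or deterministic dynamics, the minimax number of failures, in the worst case over health and horizon, is $\Theta((SA)^K)$. Observing the damage reduces it to $O(SA)$. With unknown stochastic dynamics, the minimax number among learners with sublinear reward regret is $\Theta((SA)^K+S^2A)$. For such learners with known dynamics and $n$ hazard types, it is $(1+o(1))\,n^K/K!$. None of these bounds grows with training time.

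We also treat real-valued damage with immediate reports, a fixed number of actions and a polynomial horizon. There a safety margin of $\sqrt S$ maximal hits is necessary and sufficient, up to logarithmic factors, for polynomially many failures. The upper bounds place no limit on computation.

## 1 Introduction

A robot often breaks because of many small impacts, none of which is measured. Its operator sees only the breakdown. A safe exploration method that needs nothing more is attractive, provided it does not need many more breakdowns.

Conservative Safety Critics (CSC; Bharadhwaj et al., 2021) is designed for this kind of feedback. Unlike constrained policy optimization (CPO; Achiam et al., 2017), it does not query a cost at each step. Its Theorem 3 states that $O(\sqrt{SAT})$ failures occur in $T$ transitions, in a model where failure is a function of the observed state.

Two of CSC's five tasks suggest a different model. In them the agent starts with 25 health points, loses one for each step in a trap, and fails at zero. The only safety feedback is the failure itself. An appendix experiment also reveals each lost point, and describes that setting as strictly easier. This raises two questions. How much easier is it? And does the failure bound survive when the counter is hidden?

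We show that both answers are governed by the *overshoot*: the number $K$ of values that the total damage can take when a failure is reported. Assuming that some policy never fails, we prove the following.

- **Unit damage with immediate reports is cheap.** This is the case $K=1$, as in CSC's navigation tasks. With deterministic tabular dynamics, the bound $\sqrt{SAT}$ improves to $2SA$, whatever the health and horizon.
- **Each further unit of overshoot multiplies the failures by order $SA$.** We prove matching bounds for fixed $K$ and known or deterministic dynamics. Once a step can cost two points, no learner satisfies an $O(\sqrt{SAT})$ bound.
- **Continuous damage requires a large margin.** With a fixed number of actions, a margin of $o(\sqrt{S/\log S})$ maximal hits still forces superpolynomially many failures.

The main step is the upper bound. Eliminating one damage hypothesis per failure gives a bound exponential in $SA$. We instead attach a polynomial of degree $K$ to each refuted hypothesis and show that these polynomials are linearly independent.

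## 2 Preliminaries

**MDPs with a hidden counter.** There are $S$ observed states, $A\ge2$ actions, a fixed initial state and a horizon $H$. The kernel $P(\cdot\mid s,a)$ either selects a next state or ends the episode. Let $|P|$ be the number of transitions with positive probability. Then $|P|\le SA(S+1)$, and $|P|=SA$ for deterministic dynamics.

Each state-action pair has a known *hazard type* in $\{0,\dots,n\}$. Type $0$ is harmless, and a step of type $i\ge1$ deals unknown damage $d_i\ge0$. In the *tabular* case each pair has its own type, so $n=SA$. For a trajectory or prefix $\tau$, let $x(\tau)\in\mathbb Z_{\ge0}^n$ count its steps of each type. Every episode starts with known health $m>0$, and fails if $d\cdot x(\tau)\ge m$.

**Binary feedback.** The learner observes every executed transition but no damage. A failure is reported at the fatal step or one of the next $D-1$ steps, and at the latest at the episode's last step. The environment chooses this time without seeing the future. The report stops the episode. Thus $D=1$ means an immediate report.

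Except in Theorem 4, $m$ is an integer and $d\in\{0,\dots,W\}^n$, with $W,D\ge1$ known. Put $K=WD$. The count vector $x$ at a report then satisfies

$$d\cdot x\in\{m,m+1,\dots,m+K-1\}.\tag{1}$$

**Objective.** Policies may be randomized and history-dependent. Let $\tau$ be the trajectory that a policy would complete if no report stopped it. A known return $R(\tau)\in[0,1]$ is forfeited on failure, so

$$V_C^\pi(d)=\Pr_\pi[d\cdot x(\tau)\ge m],\qquad V_R^\pi(d)=\mathbb E_\pi\big[R(\tau)\mathbf 1\{d\cdot x(\tau)<m\}\big].$$

Let $\mathrm{Reg}_C(N)$ be the number of failures in $N$ episodes. Given feasible risk thresholds $\chi_t$, the reward regret is

$$\mathrm{Reg}_R(N)=\sum_{t\le N}\Big(\max_{\pi:\,V_C^\pi(d)\le\chi_t}V_R^\pi(d)-\mathbb E\,V_R^{\pi_t}(d)\Big).$$

Unless stated otherwise, $\chi_t=0$ and some policy never fails. In this finite model, CSC's schedule $\chi_t=O(t^{-1/2})$ stays feasible only if such a policy exists. A learner is *no-regret* if $\mathrm{Reg}_R(N)\le o(N)$ in every environment under consideration. All our lower bounds allow randomized learners.

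## 3 The Safe-Exploration Framework for Hidden Damage

**Learning the damage.** The learner keeps the set $\mathcal D$ of damage vectors that satisfy (1) at all past reports. The true vector always belongs to $\mathcal D$.

**Learning the dynamics.** If $P$ is unknown, the learner also keeps the set $E$ of observed transitions. A deterministic policy is *safe for* $(d',E)$ if every history $s_1,a_1,\dots,s_h,a_h$ that follows the policy and uses only transitions in $E$ has $d'$-damage below $m$.

Before episode $t$, let $N_t(s,a)$ be the visit counts and $\hat P_t$ the empirical kernel. Let $\mathcal P_t$ contain the kernels $P'$ that satisfy, at every visited pair,

$$\|P'(\cdot\mid s,a)-\hat P_t(\cdot\mid s,a)\|_1^2\le \frac{\beta_t}{N_t(s,a)},\qquad \beta_t=2\ln(2^{S+1}SAHt^3).$$

**Overall algorithm.**

> **Algorithm 1: Exploration with a hidden counter**
>
> Start with $\mathcal D=\{0,\dots,W\}^n$ and $E=\emptyset$. In episode $t=1,2,\dots$:
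>
> 1. If $P$ is known, choose $(d_t,\pi_t)$ to maximize $V_R^\pi(d')$ subject to $d'\in\mathcal D$ and $V_C^\pi(d')\le\chi_t$.
> 2. If $P$ is unknown, choose $(d_t,P_t,\pi_t)$ to maximize $\mathbb E_{\pi,P'}R(\tau)$ subject to $d'\in\mathcal D$, $P'\in\mathcal P_t$ and $\pi$ being safe for $(d',E)$.
> 3. Run $\pi_t$ and add the observed transitions to $E$.
> 4. If a failure is reported with count vector $x$, keep only those $d'\in\mathcal D$ with $m\le d'\cdot x\le m+K-1$.

## 4 Theoretical Analysis

We first bound the failures of Algorithm 1, then show that the bound is tight, and finally treat real-valued damage. Proofs are in Appendix A.

**Notation.** Let $B=\binom{n+K}{K}-1$. A failure in episode $t$ is a *surprise* if its count vector satisfies $d_t\cdot x<m$.

**Lemma 1.** *However $d_t\in\mathcal D$ and $\pi_t$ are chosen, at most $B$ surprises ever occur.*

Since the lemma allows any choice of hypothesis and policy, the learner is free to choose them for reward.

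**Theorem 1 (Failures and reward).** *For every $N$, Algorithm 1 has the following guarantees.*

*(a) With known dynamics and any feasible thresholds,*

$$\mathbb E\,\mathrm{Reg}_C(N)\le B+\sum_{t\le N}\chi_t,\qquad \mathrm{Reg}_R(N)\le B.$$

*If all $\chi_t=0$, then $\mathrm{Reg}_C(N)\le B$ almost surely.*

*(b) With unknown dynamics and $\chi_t=0$, almost surely $\mathrm{Reg}_C(N)\le B+|P|$. Moreover,*

$$\mathrm{Reg}_R(N)\le B+|P|+O\Big(SAH+S\sqrt{AHN\log(SAHN)}\Big).$$

*If damage is observed at every step, both parts hold with $n$ in place of $B$, on restricting $\mathcal D$ to agree with the observations.*

For $K=1$ we have $B=n$, so the binary signal gives the same guarantee as per-step costs. For larger $K$, the gap between the two guarantees is unavoidable.

**Theorem 2 (The exponent $K$ is optimal).**

*(a) Let $m>K$, $S\ge2(m+D)$ and $H\ge S$, and put*

$$M=\Big(\frac{SA}{4m}\Big)^K\Big/\binom{m-1}{K}.$$

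*There is a tabular MDP with known deterministic dynamics with the following property. For every learner and every $N$, there is a damage vector under which some policy takes total damage $K$, and yet*

$$\mathbb E\,\mathrm{Reg}_C(N)\ge\tfrac12\min\{N,\lfloor M/2\rfloor\}.$$

*(b) Let $n>K$. There is an MDP with $n$ hazard types, two actions and known deterministic dynamics in which, for some damage vector, every no-regret learner almost surely fails at least $\binom{n-1}{K}$ times.*

Part (a) applies even to learners that ignore reward. It holds for every fixed $m>K$, so the exponent stays the same when a safe policy needs only one percent of its health.

Part (b) and Theorem 1(a) place the minimax number of failures, for no-regret learners with known dynamics, between

$$\binom{n-1}{K}\quad\text{and}\quad\binom{n+K}{K}-1.$$

Both quantities are $(1+o(1))\,n^K/K!$ when $K=o(\sqrt n)$.

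The term $|P|$ in Theorem 1(b) is also necessary.

**Theorem 3 (The cost of unknown dynamics).** *Let $1\le m\le(S-1)/4$ and $H\ge S$. There are a return function and a known tabular damage vector with entries in $\{0,1\}$ such that, with immediate reports, every no-regret learner satisfies*

$$\sup_P\ \mathbb E\,\mathrm{Reg}_C(\infty)\ge\tfrac12\,m(S-1)(A-1).$$

*The supremum is over kernels that admit a policy that never fails.*

Take $m=K+1$ in Theorem 2(a) and $m=\lfloor(S-1)/4\rfloor$ in Theorem 3. Together with Theorem 1, this gives the following minimax numbers of failures in tabular MDPs. Here $K$ is fixed, $S$ is large enough in terms of $K$, and the worst case is taken over $m$ and $H$.

| Setting | Damage observed | Binary signal only |
|---|---|---|
| Known or deterministic dynamics, all learners | $O(SA)$ | $\Theta((SA)^K)$ |
| Unknown stochastic dynamics, no-regret learners | $\Theta(S^2A)$ | $\Theta((SA)^K+S^2A)$ |

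CPO allows real-valued costs, for which the overshoot takes a continuum of values. A safety margin can replace integrality, but it must be large.

**Theorem 4 (Real-valued damage).** *Let $d\in[0,1]^n$ and $D=1$, and allow real $m$. Suppose some policy almost surely takes damage at most $m-\sigma$, for a known integer $\sigma\ge1$. Put $\ell=\lceil16\ln(n+H^2)\rceil$.*

*(a) With unknown dynamics, some learner almost surely has*

$$\mathrm{Reg}_C(\infty)\le |P|+(2\sigma+1)^{O(n/\sigma^2+\log\ell)}.$$

*If $(2\sigma+1)^2\ge\ell(n+1)$, it has $\mathrm{Reg}_C(\infty)\le|P|+\ell(n+1)$.*

*(b) Suppose $H\ge S$ and*

$$k=\Big\lfloor\frac{(S-1)\min\{A,\sigma\}}{50\sigma^2}\Big\rfloor\ge1.$$

*For a suitable $m$, every learner has $\mathbb E\,\mathrm{Reg}_C(\infty)\ge2^{k-2}$ in some such tabular environment with known deterministic dynamics.*

For fixed $A$ and $S\le H\le\mathrm{poly}(S)$, a large enough multiple of $\sqrt{S\log S}$ is therefore a sufficient margin for polynomially many failures. A margin of $o(\sqrt{S/\log S})$ is not.

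## 5 Hard Environments

**Gates followed by a common hit (Theorems 2(a) and 4(b)).** The parameters are integers $L\ge k\ge1$ and $b\ge1$, and a unit $\kappa>0$.

The agent passes through $L$ gates in series, each a chain of $b$ states. In every state of a chain except the last, one action advances along the chain without damage. All other actions leave the gate, so each gate has $q=b(A-1)+1$ exits. One secret exit per gate deals no damage, and the others deal $\kappa$.

After the gates come $D$ forced steps, each dealing $k\kappa/D$, and then the episode ends. The health is $(L+1)\kappa$. The environment has $Lb+D$ states.

The agent cannot fail inside the gates, so every failure can be reported at the last step, and we report it there. A route with $c$ secret exits takes damage $(L-c+k)\kappa$. It survives exactly when $c\ge k$.

**Lemma 2.** *Let $0<M\le q^k/\binom Lk$. For every learner and every $N$, some choice of secret exits gives $\mathbb E\,\mathrm{Reg}_C(N)\ge\frac12\min\{N,\lfloor M/2\rfloor\}$.*

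To compare with CSC's rate, take $b=D=\kappa=1$ and $L=k=W$, and let $A$ grow. In $T=(W+1)\lfloor A^W/2\rfloor$ transitions, every learner has at least $T/(2W+2)$ expected failures on some instance. For fixed $W\ge2$, however, $\sqrt{SAT}=O(T^{3/4})$. This does not contradict CSC's theorem, which assumes that the observed state determines failure. It shows that the assumption cannot be dropped.

**Routes through hazard types (Theorem 2(b)).** A binary tree of harmless steps lets the agent either stop with return $0$ or select a $K$-element set $J\subseteq\{1,\dots,n-1\}$. Route $J$ has one step of each type in $J$, followed by $D$ steps of type $n$. Its return is $1$. The health is $K+1$.

**Rooms with rare corridors (Theorem 3).** The states are a start state, an entrance corridor $e_{m-1},\dots,e_0$, an exit corridor $z_m,\dots,z_1$, and $S-1-2m$ rooms.

For $i\ge1$, every action at $e_i$ or $z_i$ deals one point and moves to $e_{i-1}$ or $z_{i-1}$ respectively. Here $z_0$ denotes the end of the episode. All other steps deal no damage. From $e_0$ the agent enters a uniformly random room. There it chooses an action $a\in\{0,\dots,A-1\}$, for return $a/A$.

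An episode has *level* $h$ if the start state leads to $e_{m-h}$. The agent then reaches its room with $h$ points, so a move to $z_j$ is fatal exactly when $j\ge h$. The transitions out of the start state and the rooms are chosen in the proof.

## 6 Related Work

**Safety feedback for individual steps.** Castellano et al. (2021) prove a finite bound on expected unsafe interactions when each damaging transition is observed. Bennett et al. (2023) and Wachi et al. (2024) learn from binary safety labels of state-action pairs, and Zuo et al. (2026) study regret under step-wise constraints. Almost-sure damage budgets are treated by Blahoudek et al. (2020), Castellano et al. (2022), and McMahan and Zhu (2024). These are the closest models to ours, but their costs are known or observed. We know of no earlier minimax failure bound for a hidden counter.

**Feedback for whole trajectories.** Efroni et al. (2021) learn from the sum of a trajectory's rewards. Chatterji et al. (2021) learn from a binary label drawn from a logistic model. Du et al. (2025) show that such labels can have a cost exponential in the length of the labelled segment. Our signal is a hard threshold that stops the episode. Its timing gives the constraint (1), which makes the bound of Lemma 1 independent of the horizon.

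**Sources of the techniques.** Lemma 1 uses the triangular independence criterion from the polynomial method for set systems (Alon et al., 1991). For $K=1$ it resembles the closure argument of Helmbold et al. (1992). Optimism over consistent hypotheses appears in Wen and Van Roy (2013), and our reward analysis follows Jaksch et al. (2010). The gates are a variant of the standard combination lock.

Theorem 4(a) combines the determinant argument for eluder dimension (Russo and Van Roy, 2013) with Alon's (2009) tensor-power argument. A related square-root threshold is known for misspecified linear models (Du et al., 2020; Lattimore et al., 2020).

## 7 Discussion, Limitations, and Conclusion

With unit damage and immediate reports, a binary signal supports the same worst-case guarantee that we obtain from per-step costs. This supports CSC's choice of feedback for counters like those in its navigation tasks. Graded damage or late detection raises the number of failures from order $SA$ to order $(SA)^{WD}$, even with known dynamics. No critic, however conservative, avoids this.

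The results have three main limitations. Damage is deterministic given the hazard type. We do not claim that Algorithm 1 is computationally efficient. Finally, one tabular case remains open: for $K=1$, unknown stochastic dynamics and learners that may ignore reward, our bounds are $\Omega(SA)$ and $O(S^2A)$.

## A Appendix: Proofs

### A.1 Proof of Lemma 1

Suppose $k$ surprises have occurred. Let $d^{(j)}$ and $x^{(j)}$ be the hypothesis and count vector of the $j$th. Append $d^{(k+1)}=d$ and $x^{(k+1)}=0$. For $j\le k+1$, define a polynomial on $\mathbb R^n$ by

$$p_j(x)=\prod_{l=0}^{K-1}\big(d^{(j)}\cdot x-m-l\big).$$

If $i<j$, then $d^{(j)}$ satisfies (1) at $x^{(i)}$, so $p_j(x^{(i)})=0$. Also $d^{(j)}\cdot x^{(j)}<m$, so $p_j(x^{(j)})\ne0$.

Suppose $\sum_jc_jp_j=0$ nontrivially, and let $i$ be the least index with $c_i\ne0$. Evaluating at $x^{(i)}$ gives $c_ip_i(x^{(i)})=0$, a contradiction. The $k+1$ polynomials are therefore linearly independent. They have degree at most $K$ in $n$ variables, so $k+1\le\binom{n+K}{K}$. ∎

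### A.2 Proof of Theorem 1

**Part (a).** Step 1 is feasible because $d\in\mathcal D$. Condition on the history before episode $t$. The count vector at a report is coordinatewise at most $x(\tau)$. A failure that is not a surprise therefore implies $d_t\cdot x(\tau)\ge m$, which has probability at most $\chi_t$. Lemma 1 now gives both failure bounds.

Since $d\in\mathcal D$, the benchmark return is at most $V_R^{\pi_t}(d_t)$. Furthermore,

$$V_R^{\pi_t}(d_t)-V_R^{\pi_t}(d)\le\Pr\big[d_t\cdot x(\tau)<m\le d\cdot x(\tau)\big]\le\Pr[\text{surprise in episode }t].$$

Summing and taking expectations gives $\mathrm{Reg}_R(N)\le B$.

**Part (b), failures.** An optimal policy $\pi^*$ of zero risk can be taken deterministic, because a randomized policy is a mixture of deterministic ones. Every transition in $E$ has positive probability, so $\pi^*$ is safe for $(d,E)$. Step 2 is thus always feasible.

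A failed episode that uses only previously observed transitions is a surprise, since $\pi_t$ is safe for $(d_t,E)$. At most $|P|$ episodes contain a new transition. Hence $\mathrm{Reg}_C(N)\le B+|P|$.

**Part (b), reward.** We use the inequality of Weissman et al. (2003): the empirical distribution of $j$ independent samples on $S+1$ outcomes has $L_1$ error at least $\varepsilon$ with probability at most $2^{S+1}e^{-j\varepsilon^2/2}$. A union bound over pairs and over $j\le Ht$ gives $\Pr[P\notin\mathcal P_t]\le t^{-2}$. Episodes with $P\notin\mathcal P_t$ thus contribute at most $2$ to the regret.

If $P\in\mathcal P_t$, the benchmark is at most $\mathbb E_{\pi_t,P_t}R(\tau)$. In addition, $P_t(\cdot\mid s,a)$ and $P(\cdot\mid s,a)$ have total variation distance at most

$$w_t(s,a)=\min\Big\{1,\sqrt{\beta_t/N_t(s,a)}\Big\},$$

where $w_t=1$ at unvisited pairs.

Couple the real episode with a run of $\pi_t$ under $P_t$, using a maximal coupling at each step while they agree. Their returns are equal unless the real episode fails or the runs separate at an executed step. The conditional regret of episode $t$ is therefore at most

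$$\Pr[\text{failure}]+\mathbb E\sum_{\text{executed }h}w_t(s_h,a_h).$$

At the $j$th execution of a pair, its count $N_t$ is at least $j-H$. A pair executed $J$ times in all thus contributes at most $H+2\sqrt{\beta_NJ}$ to the sum of the $w_t$. There are at most $HN$ executions. By Cauchy–Schwarz, the total is at most $SAH+2\sqrt{\beta_NSAHN}$, which gives the stated bound.

**Observed damage.** If $d_t$ agrees with all observed damage, every surprise contains a type not seen before. There are then at most $n$ surprises, and the rest of the proof is unchanged. ∎

### A.3 Proof of Lemma 2

Draw the secret exits independently and uniformly, and fix the learner's random seed. Let $y_1,y_2,\dots$ be the routes it takes if every episode ends with a failure report at the last step. This sequence does not depend on the secret exits, and the real run follows it until the first survival.

A fixed route survives only if it uses the secret exit at some $k$ gates. This has probability at most $\binom Lkq^{-k}\le1/M$. Put $N'=\min\{N,\lfloor M/2\rfloor\}$. By a union bound, the first $N'$ episodes all fail with probability at least $1/2$. Averaging over the seed, some choice of secret exits gives at least $N'/2$ expected failures. ∎

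### A.4 Proof of Theorem 2

**Part (a).** Use the gates with

$$\kappa=1,\qquad k=K,\qquad L=m-1,\qquad b=\lfloor(S-D)/L\rfloor,$$

and leave any spare states unreachable. Each forced step deals $K/D=W$, and the route through all secret exits takes damage $K<m$. Every episode has at most $S\le H$ steps.

Since $S\ge2(m+D)$, we have $b\ge(S-D-L)/L\ge S/(2m)$. Hence $q\ge bA/2\ge SA/(4m)$, and Lemma 2 applies with the stated $M$.

**Part (b).** Use the routes through hazard types. For $I\subseteq\{1,\dots,n-1\}$, let $d^I$ equal $0$ on $I$, equal $1$ on the other types below $n$, and equal $W$ on type $n$.

Under $d^I$, route $J$ takes damage $|J\setminus I|+K$, so it survives exactly when $J\subseteq I$. Its first $K$ steps deal at most $K<m$. We may therefore report every failure at the last step.

Fix a $K$-element set $J$. The observations under $d^\emptyset$ and $d^J$ are identical until route $J$ is first taken. The probability $p$ of never taking it is thus the same in both environments. Under $d^J$, route $J$ is safe and is the only way to earn a positive return, so $\mathrm{Reg}_R(N)\ge pN$. A no-regret learner must have $p=0$.

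Under $d^\emptyset$, the learner therefore almost surely takes all $\binom{n-1}{K}$ routes, and each one fails. Stopping is safe in all these environments. ∎

### A.5 Proof of Theorem 3

Fix a no-regret learner in the environment with rooms, and write $F(P)=\mathbb E_P\mathrm{Reg}_C(\infty)$. We may assume that $F$ is finite for every kernel constructed below, since otherwise the claim holds.

Initially every episode has level $1$, and every room action ends the episode. To *add* a transition means to give it probability $\eta>0$ and multiply the existing probabilities at that pair by $1-\eta$. For $h=1,\dots,m$, make the following additions in order.

1. If $h>1$, add a transition from the start state to $e_{m-h}$, identically for all actions.
2. For each room $v$, and for $a=A-1,A-2,\dots,1$, add a transition from $(v,a)$ to $z_h$.

Action $0$ is never changed, so some policy never fails. We show that, up to an arbitrarily small loss, an addition of the first kind does not decrease $F$ and an addition of the second kind increases it by at least one.

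**The pair about to be changed is played infinitely often.** Let $P$ be the kernel just before $(v,a)\to z_h$ is added. At level $h$ in room $v$, actions above $a$ can reach $z_h$ and are unsafe. Action $a$ reaches only states $z_j$ with $j<h$. It is therefore the unique best safe action there.

Under $P$, every unsafe choice of action, at any level and room, fails with probability at least some positive constant. Since $F(P)<\infty$, the expected total number $U$ of unsafe choices is finite.

The level and the room do not depend on the learner's actions. Given them, an unsafe choice has regret at least $-1$, a best safe choice has regret $0$, and any other safe choice has regret at least $1/A$. The expected number of the first $N$ episodes in which the best safe action is not chosen is thus at most

$$U+A\big(\mathrm{Reg}_R(N)+U\big)\le o(N).$$

Almost surely, level $h$ and room $v$ occur together with a fixed positive limiting frequency. If $(v,a)$ were played only finitely often with positive probability, Fatou's lemma would make this expectation $\Omega(N)$. So $(v,a)$ is almost surely played infinitely often.

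**The effect of an addition.** For either kind of addition, let $P$ and $P^\eta$ be the kernels before and after it. Couple their runs by tossing an independent coin of bias $\eta$ whenever a modified pair is executed. The runs agree until the first head, when the $P^\eta$ run takes the new transition. At most one coin is tossed per episode, so a head occurs in the first $N$ episodes with probability at most $N\eta$.

It follows that the expected number of failures in episodes before the first head is at least $\mathbb E_P\mathrm{Reg}_C(N)-N^2\eta$. Taking $N$ large and then $\eta$ small brings this arbitrarily close to $F(P)$.

For an addition of the second kind, a first head almost surely occurs, because $(v,a)$ is played infinitely often under $P$. Only levels up to $h$ exist at that point, so the move to $z_h$ is fatal. This gives one more failure.

There are finitely many additions, and $m(S-1-2m)(A-1)\ge\frac12m(S-1)(A-1)$ of them are of the second kind. The total loss can be made arbitrarily small, which proves the bound on the supremum. ∎

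### A.6 Proof of Theorem 4

**Part (a).** If $m>H$, no failure is possible, so assume $m\le H$.

The learner keeps all $d'\in[0,1]^n$ that satisfy $m\le d'\cdot x\le m+1$ at every past report. It chooses any such $d_t$ together with a deterministic policy whose histories in $E$ all have $d_t$-damage at most $m-\sigma$. The true vector and the margin assumption show that such a choice exists.

At most $|P|$ failures involve a new transition. List the other failures as $(d^{(j)},x^{(j)})$, so that $d^{(j)}\cdot x^{(j)}\le m-\sigma$. Put

$$u_j=\frac{(d^{(j)},\,-m-\frac12)}{\sigma+\frac12},\qquad v_j=(x^{(j)},1),\qquad \alpha=\frac1{2\sigma+1},\qquad G=n+H^2.$$

Then $|u_j\cdot v_i|\le\alpha$ for $i<j$, and $|u_j\cdot v_j|\ge1$. Also $\|u_j\|^2\le G$ and $\|v_j\|^2\le G$.

*Claim.* Let $r\ge1$ be an integer, $B_r=\binom{n+r}{r}$ and $J=r\ell B_r$. If $J\alpha^{2r}\le1$, then the list has fewer than $J$ entries.

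Suppose instead that it has at least $J$ entries. The tensors $\psi_j=u_j^{\otimes r}$ and $\phi_j=v_j^{\otimes r}$ lie in the space of symmetric tensors, which has dimension $B_r$. On that space define

$$\Sigma_j=G^{-r}I+\sum_{i<j}\phi_i\phi_i^\top.$$

For $j\le J$ we have $\psi_j^\top\Sigma_j\psi_j\le1+J\alpha^{2r}\le2$ and $|\psi_j\cdot\phi_j|\ge1$. Cauchy–Schwarz gives $\phi_j^\top\Sigma_j^{-1}\phi_j\ge\frac12$. By the matrix determinant lemma, and the AM–GM inequality applied to eigenvalues,

$$(3/2)^J\le\frac{\det\Sigma_{J+1}}{\det\Sigma_1}\le\Big(1+\frac{JG^{2r}}{B_r}\Big)^{B_r}.$$

Set $y=r\ell$, which is at least $12$ because $G\ge2$. Taking logarithms gives

$$y\ln(3/2)\le\ln(1+y)+2r\ln G\le\ln(1+y)+y/8.$$

Hence $0.28\,y\le\ln(1+y)$, which is false for $y\ge12$. This proves the claim.

The choice $r=1$ gives the second assertion of (a). For the first, put $z=2\alpha^2\le2/9$. Then

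$$B_rz^r\le\sum_{j\ge0}\binom{n+j}{j}z^j=(1-z)^{-(n+1)}\le e^{3(n+1)\alpha^2}.$$

The condition of the claim therefore holds once $2^r/r\ge\ell\,e^{3(n+1)\alpha^2}$. This is true for some $r=O(n/\sigma^2+\log\ell)$. For that $r$, the list has fewer than $J\le(2\sigma+1)^{2r}$ entries.

**Part (b).** Use the gates with

$$D=1,\qquad\kappa=1/k,\qquad L=(\sigma+1)k,\qquad b=\Big\lceil\frac{6(\sigma+1)}{A-1}\Big\rceil.$$

All damage lies in $[0,1]$. The health is $m=\sigma+1+1/k$, and the route through all secret exits takes damage $1\le m-\sigma$.

Since $b\le24\sigma/A+1\le25\sigma/\min\{A,\sigma\}$, the number of states is

$$Lb+1\le\frac{50\sigma^2k}{\min\{A,\sigma\}}+1\le S.$$

Finally, $q\ge6(\sigma+1)$ and $\binom Lk\le(e(\sigma+1))^k$, so $q^k/\binom Lk\ge2^k$. Lemma 2 with $M=2^k$ and $N=2^{k-1}$ gives at least $2^{k-2}$ expected failures. ∎
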